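\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Var}{Var}

\title{One Score for All Noise Levels:\\ The Minimax Price of Removing Noise Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model has to estimate the score of noisy data over a wide range of noise levels, and is normally told which level it is facing. Experiments show that this input can often be dropped. The usual explanation is that the level can be inferred from the noisy sample, which is true for data of low intrinsic dimension and false in general. We determine what dropping the input costs at the worst noise level, with no assumption on the data. Suppose the data lie in $\R^d$ and the noise variance ranges over a factor $\kappa$. We show that the minimax excess noise-prediction loss of a single vector field, for the hardest data distribution, is
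\[
(1+o(1))\; d\,\erf\!\Big(\frac{\log\kappa}{2\sqrt d}\Big)
\]
whenever $d\to\infty$ and $\log\kappa/\log\log d\to\infty$. The trivial bound is $d$. So noise conditioning is asymptotically dispensable for every distribution exactly when $\log\kappa=o(\sqrt d)$, and in that range the formula reads $\sqrt{d/\pi}\,\log\kappa$. The guarantee comes from fitting data-dependent mixtures of noise levels, and log-uniform training provably misses it when $\kappa$ is polynomial in $d$. It is also specific to the score: a blind model that outputs the clean sample or the noise can lose $\Omega(d)$.
\end{abstract}

\section{Introduction}

Diffusion models use one network to solve many denoising problems, one for each noise level, and the level is passed to the network as an input \citep{song2019,ho2020}. \citet{sun2025} asked whether this \emph{noise conditioning} is necessary, and found that most models degrade only mildly without it. The question had come up earlier in image restoration. There \citet{gnana2020} asked whether one denoiser can serve all noise levels, and measured a blind model by its largest gap to the level-specific optimum. A bound at every level is also a standard hypothesis in the analysis of samplers \citep{chen2023}.

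It is not known how large this gap can be. Existing analyses of the error argue that a noisy sample reveals its own noise level, so that a blind model can recover the missing input. \citet{sun2025} make this argument for a single data point. \citet{kadkhodaie2026} make it rigorous for data of intrinsic dimension $k\ll d$, with an error term of order $k^3/d+k^5/d^2$. For general data the premise fails. If the data already contain Gaussian noise of random strength, no estimator can tell how much more was added. To our knowledge, no bound substantially below the trivial value $d$ has been published that holds for all distributions and at every level.

We show that the level does not have to be identifiable. Wherever two noisy versions of the data overlap, their scores are forced to nearly agree, so it matters little which one produced the sample. To quantify this, we treat the noise levels as the groups of a distributionally robust regression problem over all vector fields. A minimax theorem reduces the problem to bounding the Bayes risk of an arbitrary mixture of levels.

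Two estimates then give the answer. The first is a sharp bound on the cost of merging $m$ groups of levels into one field, proved by slicing along the level sets of their likelihood ratios. The second says that every distribution needs only $m=O(\log(\kappa d))$ groups, although there can be about $\sqrt d\log\kappa$ distinguishable levels. A Poisson cloud of data points, at the density where individual points stop being recoverable, shows that the result is tight, including the constant. Our contributions are:

\begin{enumerate}
\item The minimax price of removing noise conditioning, which is $d\erf(\log\kappa/2\sqrt d)$ up to an additive $O(\sqrt d\log\log(\kappa d))$. The upper bound is attained by the gradient of a single energy function.
\item A bound of the same form for any finite family of Gaussian-smoothed distributions, which covers arbitrary discrete noising schedules.
\item A proof that log-uniform training does not attain the minimax price.
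\item A proof that every affine output parameterization that varies with the level costs $\Omega(d)$.
\end{enumerate}

\section{Preliminaries}

Let $X$ have an arbitrary distribution $\mu$ on $\R^d$, let $Z\sim N(0,I)$ be independent of $X$, and put $Y_t=X+\sqrt t\,Z$. We write $\phi_t$ for the density of $N(0,tI)$, $p_t=\mu*\phi_t$ for the density of $Y_t$, and $s_t=\nabla\log p_t$ for its score. The variance $t$ ranges over $[a,b]\subset(0,\infty)$, and $\kappa=b/a>1$. Logarithms are natural. The letters $c,C,d_0$ denote positive absolute constants, which may change from line to line.

A \emph{field} is a measurable map $f:\R^d\to\R^d$. Used as a score at level $t$, it has noise-prediction loss $\E|Z+\sqrt t f(Y_t)|^2$. Since $\sqrt t\,s_t(Y_t)=-\E[Z\mid Y_t]$, this loss is minimized by $s_t$. The excess loss, or \emph{regret}, is
\[
r_t(f)=t\int|f-s_t|^2\,p_t .
\]
The zero field has $r_t(0)\le \E|Z|^2=d$. A noise-conditional model can achieve zero regret at every level, while a blind model must use the same $f$ throughout. We study
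\begin{equation}\label{eq:price}
R(\mu)=\inf_f\ \sup_{t\in[a,b]}r_t(f),\qquad R_d(\kappa)=\sup_\mu R(\mu). \tag{Price}
\end{equation}
Rescaling space shows that $R_d$ depends on $a$ and $b$ only through $\kappa$. It is nondecreasing in $\kappa$ and at most $d$.

\section{One Field Approximates the Score at Every Noise Level}

Our main theorem describes \eqref{eq:price} in terms of the function
\[
\Psi_d(L)=d\,\erf\!\Big(\frac{L}{2\sqrt d}\Big),\qquad \erf(x)=\frac{2}{\sqrt\pi}\int_0^xe^{-u^2}du .
\]
This function is increasing and $\sqrt{d/\pi}$-Lipschitz, and for $L\ge0$ it is within constant factors of $\min\{d,L\sqrt d\}$. The upper bound below is derived in Section~\ref{ssec:upper} and the lower bounds in Appendix~\ref{app:lower}.

\begin{theorem}[The price of blindness]\label{thm:main}
Let $d\ge d_0$ and $\kappa\ge2$. For every distribution $\mu$ on $\R^d$ there is a field $f$, which is the weak gradient of a scalar function, such that
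\[
r_t(f)\le\Psi_d(\log\kappa)+C\sqrt d\,\log\log(\kappa d)\qquad\text{for all }t\in[a,b].
\]
Conversely,
\[
R_d(\kappa)\ge\Psi_d(\log\kappa)-C\sqrt d\,\log\log(8\kappa)\qquad\text{and}\qquad R_d(\kappa)\ge c\sqrt d .
\]
The lower bounds remain true if $\mu$ is restricted to finitely supported distributions.
\end{theorem}

The upper bound needs no moments, smoothness or geometric structure. It depends on the data only through the ambient dimension.

\begin{corollary}[Sharp asymptotics]\label{cor:sharp}
Let $d\to\infty$ and $\kappa=\kappa(d)\ge2$.
\begin{enumerate}
\item If $\log\kappa/\log\log d\to\infty$, then $R_d(\kappa)=(1+o(1))\Psi_d(\log\kappa)$. If also $\log\kappa=o(\sqrt d)$, this equals $(1+o(1))\sqrt{d/\pi}\,\log\kappa$.
\item $R_d(\kappa)=o(d)$ if and only if $\log\kappa=o(\sqrt d)$.
\end{enumerate}
\end{corollary}

\begin{proof}
First suppose $\log\kappa\le d$. Then $\log\log(\kappa d)\le\log(2d)$, so the error terms in Theorem~\ref{thm:main} are $o(d)$, which gives the second claim. We also have $\log\log(\kappa d)\le\log\log(8\kappa)+\log\log d$. Under the hypothesis of the first claim the error terms are therefore $o(\sqrt d\log\kappa)$ as well, and hence $o(\Psi_d(\log\kappa))$. If $\log\kappa>d$, then $d\ge R_d(\kappa)\ge R_d(e^d)=(1-o(1))d$ and $\Psi_d(\log\kappa)=(1-o(1))d$, so both claims persist.
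\end{proof}

\subsection{Only the Score Can Be Shared}

In practice the network output is often rescaled by known functions of the level. The score estimate is then $y\mapsto\alpha_tf(y)+\beta_ty$, with $\alpha_t\neq0$. Predicting the clean sample corresponds to $(\alpha_t,\beta_t)=(1/t,-1/t)$, and predicting the noise to $(\alpha_t,\beta_t)=(-t^{-1/2},0)$. Constant coefficients can be absorbed into $f$, so Theorem~\ref{thm:main} applies to them. Every other choice loses a constant fraction of the trivial bound, as we prove in Appendix~\ref{app:param}.

\begin{proposition}[Other parameterizations]\label{prop:param}
Fix $[a,b]$ and a nonconstant map $t\mapsto(\alpha_t,\beta_t)$ with $\alpha_t\ne0$. There are a constant $\gamma>0$ and, for each $d$, a mixture $\mu$ of two centered isotropic Gaussians (one possibly a point mass), such that
\[
\inf_f\sup_{t\in[a,b]}r_t(\alpha_tf+\beta_t\,\mathrm{id})\ge(\gamma-o(1))\,d\qquad\text{as }d\to\infty .
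\]
One can take $\gamma=\frac12(1-\kappa^{-1/2})^2$ for clean-sample prediction and $\gamma=\frac18(1-\kappa^{-1/2})^2$ for noise prediction.
\end{proposition}

\section{Mixing Noise Levels}\label{sec:mix}

We now explain where the field in Theorem~\ref{thm:main} comes from. It is convenient to let the data vary with the level. A \emph{family} is a collection of densities $p_i=\mu_i*\phi_{t_i}$, $i\in\mathcal I$, with arbitrary distributions $\mu_i$ and with $t_i\in[a,b]$. Put $s_i=\nabla\log p_i$ and $r_i(f)=t_i\int|f-s_i|^2p_i$. For finitely supported weights $\omega_i\ge0$, not all zero, define
\[
g_\omega=\sum_i\omega_it_ip_i,\qquad f_\omega=\nabla\log g_\omega,\qquad J(\omega)=\sum_i\omega_i\,r_i(f_\omega).
\]
At each point $f_\omega$ is the average of the $s_i$ with weights $\omega_it_ip_i/g_\omega$. The bias--variance decomposition therefore gives, for every field $f$,
\begin{equation}\label{eq:pyth}
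\sum_i\omega_i\,r_i(f)=J(\omega)+\int|f-f_\omega|^2g_\omega .
\end{equation}
So $f_\omega$ is the unique result of training on the mixture $\omega$. Being an infimum of linear functions, $J$ is concave.

\citet{thudi2025} showed that a worst-group squared loss over bounded functions is minimized by fitting the mixture of largest Bayes risk. Appendix~\ref{app:minimax} adapts their argument to regrets, unbounded fields and infinitely many groups.

\begin{proposition}[Reduction to mixtures]\label{prop:minimax}
For every family, $\inf_f\sup_ir_i(f)=\sup_\omega J(\omega)$, where $\omega$ ranges over finitely supported probability vectors. The infimum is attained by a weak gradient. If $\mathcal I$ is finite, then $J$ has a maximizer $\omega^*$, and $f_{\omega^*}$ attains the infimum.
\end{proposition}

\subsection{Bounding the Hardest Mixture}\label{ssec:upper}

We bound $J(\omega)$ by splitting the levels into groups. The first lemma controls the disagreement between groups, and is the source of the function $\Psi_d$. It is proved in Appendix~\ref{app:pool}.

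\begin{lemma}[Pooling]\label{lem:pool}
Let $\omega$ be a finitely supported probability vector on a family. Partition its support into nonempty groups $G_1,\dots,G_m$, and put $g_l=\sum_{i\in G_l}\omega_it_ip_i$ and $g=\sum_lg_l$. Then
\[
B:=\sum_{l=1}^m\int|\nabla\log g_l-\nabla\log g|^2\,g_l\ \le\ \Psi_d(\log(\kappa m))+C\sqrt d .
\]
\end{lemma}

The second lemma shows that few groups are needed when all levels share one data distribution. It is proved in Appendix~\ref{app:cover}.

\begin{lemma}[Covering]\label{lem:cover}
For every $\mu$ and every $\kappa\ge2$ there are $m\le C\log(\kappa d)$ fields $f_1,\dots,f_m$ such that $\min_lr_t(f_l)\le C\sqrt d$ for all $t\in[a,b]$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\omega$ be a finitely supported probability vector on $[a,b]$. Assign each level in its support to a field $f_l$ from Lemma~\ref{lem:cover} whose regret there is at most $C\sqrt d$, and discard empty groups. Apply \eqref{eq:pyth} within each group, first with $f=f_\omega$ and then with $f=f_l$. This gives
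\[
J(\omega)=\sum_l\sum_{t\in G_l}\omega_t\,r_t(\nabla\log g_l)+B\ \le\ \sum_l\sum_{t\in G_l}\omega_t\,r_t(f_l)+B\ \le\ C\sqrt d+B .
\]
By Lemma~\ref{lem:pool} and the Lipschitz bound on $\Psi_d$, we have $B\le\Psi_d(\log\kappa)+\sqrt{d/\pi}\,\log m+C\sqrt d$. Since $m\le C\log(\kappa d)$, Proposition~\ref{prop:minimax} finishes the proof.
\end{proof}

The pooling lemma alone already handles any discrete schedule. For instance, the $\mu_i$ can be rescaled copies of the data, as in variance-preserving diffusion and flow matching.

\begin{corollary}[Arbitrary schedules]\label{cor:finite}
For a family with $m$ members and any maximizer $\omega^*$ of $J$,
\[
\max_i r_i(f_{\omega^*})\le\Psi_d(\log(\kappa m))+C\sqrt d .
\]
\end{corollary}

\begin{proof}
With singleton groups we have $J(\omega)=B$. Apply Lemma~\ref{lem:pool} and Proposition~\ref{prop:minimax}.
\end{proof}

\subsection{The Hardest Data}

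Here is the intuition for the lower bound; the proof is in Appendix~\ref{app:lower}. Take $a=1$, and spread the data uniformly over a large Poisson cloud. At level $\kappa$ the density is almost flat, so the score is almost zero. At level $1$ the density at $X+Z$ is a spike around $X$ plus a background from the other points. Let $e^\Lambda$ be the ratio of the spike to the mean background.

When $\Lambda\gg1$, level $1$ wants the field to equal $-Z$. An error costs $\kappa$ times more at level $\kappa$, however, so the field can afford this only once $e^\Lambda\gtrsim\kappa$. Level $1$ thus pays about $|Z|^2\approx d$ whenever $0\le\Lambda\le\log\kappa$. Since $\Lambda$ is a constant minus $|Z|^2/2$, this event says that $|Z|^2$ lies in an interval of length $2\log\kappa$. Choosing the density of the cloud to center the interval gives $\Psi_d(\log\kappa)$.

The same data show that the choice of mixture matters. Drawing $\log t$ uniformly during training minimizes $\int_a^br_t(f)\,dt/t$. As in \eqref{eq:pyth}, the minimizer is $\bar f=\nabla\log\int_a^bp_t\,dt$.

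\begin{proposition}[Log-uniform training is suboptimal]\label{prop:loguniform}
If $d\ge d_0$, $\kappa\ge4$ and $\log(\kappa\sqrt d)\le\sqrt d$, then
\[
\sup_\mu r_a(\bar f)\ge(1-C/\kappa)\,\Psi_d\big(\log(\kappa\sqrt d)\big)-C\sqrt d .
\]
\end{proposition}

For $\kappa=d^\theta$ with $\theta>0$ fixed, this exceeds $R_d(\kappa)$ by a factor of $1+\frac1{2\theta}-o(1)$. For $\kappa=\log d$ the factor is $\Omega(\log d/\log\log d)$.

\section{Related Work}

\paragraph{Diffusion Without Noise Conditioning}
The closest works are \citet{sun2025} and \citet{kadkhodaie2026}, which control the error of a blind model through concentration of the posterior of the noise level. The latter also proves sampling guarantees, and its error term is smaller than ours when the intrinsic dimension is small. \citet{helbling2026} locate the information about time in the directions orthogonal to low-rank data, and \citet{shen2026} studies minimax estimation of the level from one sample; see also \citet{chavez2026}. Our bounds do not require the level to be estimable. Scores of level-averaged densities, such as $f_\omega$ and $\bar f$, appear in the marginal energy of \citet{sahraee2026} and in the time-homogeneous reverse processes of \citet{christensen2025}. Our concern is how far such a field is from each individual score.

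\paragraph{Minimax Training Mixtures}
\citet{gnana2020} posed the worst-level gap as a training objective, and used duality to choose the distribution of training noise levels. The equivalence between robust prediction and maximum generalized entropy is due to \citet{grunwald2004}, and Proposition~\ref{prop:minimax} follows the function-space version of \citet{thudi2025}. These works characterize or compute the optimal mixture. We determine the worst-case value of the game for score estimation.

\paragraph{Information Theory}
The averaging step in Lemma~\ref{lem:cover} is an instance of de Bruijn's identity \citep{stam1959}. Our hard distribution is a random infinite constellation near the capacity of the unconstrained Gaussian channel \citep{poltyrev1994}. Poisson codebooks for that channel were studied by \citet{anantharam2015}, and the fluctuations of $|Z|^2$ that produce our error function also determine its dispersion \citep{ingber2013}.

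\section{Conclusion}

We determined the minimax price of removing noise conditioning from a score model. For a polynomial range of noise levels and any data distribution, one energy function has regret $O(\log d/\sqrt d)$ per coordinate at every level. Low intrinsic dimension is not needed for this. What is needed is that the model output the score itself, and the optimal constant further depends on how the levels are mixed in training.

\paragraph{Limitations}
For bounded $\kappa\ge2$ we only place $R_d(\kappa)$ between $c\sqrt d$ and $O(\sqrt d\log\log d)$, and we do not identify the leading constant when $\kappa$ is at most polylogarithmic in $d$. Our results concern population losses over all fields, so they leave out estimation and approximation error. They also concern score accuracy only. A regret of $o(d)$ does not by itself make a given sampler accurate in total variation.

\appendix

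\section{Proofs}

We begin with some standard facts. Write $Q=|Z|^2$, so that $\E Q=d$ and $\Var Q=2d$. Differentiating the Gaussian kernel gives $\Delta p_t=2\partial_tp_t$ and
\begin{equation}\label{eq:kernel}
\sqrt t\,\nabla p_t(y)=-p_t(y)\,\E[Z\mid Y_t=y],\qquad t\,\Delta p_t(y)=p_t(y)\,\E[Q-d\mid Y_t=y].
\end{equation}
Hence $\nabla p_t$ is integrable, $t\int|s_t|^2p_t\le d$, and $t\int|\Delta p_t|\le\sqrt{2d}$. By Jensen's inequality, a mixture $g$ of such densities with variances bounded away from zero has $\int|\nabla\log g|^2g<\infty$.

Every integration by parts below rests on one principle, which is proved with a cutoff function. If a locally Lipschitz vector field and its divergence are both integrable on $\R^d$, then the divergence integrates to zero. Applied to $V(z)z\phi_1(z)$, it gives
\begin{equation}\label{eq:ibp}
\E[Z\cdot\nabla V(Z)]=\E[(Q-d)V(Z)]
\end{equation}
for locally Lipschitz $V$ with $V,\nabla V\in L^2(\phi_1)$.

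\begin{fact}\label{fact:chi}
Let $\rho$ be the density of the $\chi^2_{d+2}$ distribution.
\begin{enumerate}
\item[(a)] $\E[Q\,w(Q)]=d\int w\rho$ for $w\ge0$, and $\E[(Q-d)\mathbf 1\{Q>q\}]=2d\rho(q)$ for $q\ge0$.
\item[(b)] For every interval $I$ of length $2L$ we have $d\int_I\rho\le\Psi_d(L)+C\sqrt d$. For $I=[d-L,d+L]$ we also have $d\int_I\rho\ge\Psi_d(L)-C\sqrt d$.
\item[(c)] $\sup\rho\le C/\sqrt d$ and $\P(|Q-d|\le1)\ge c/\sqrt d$.
\end{enumerate}
\end{fact}

\begin{proof}
The density $\rho_0$ of $Q$ satisfies $q\rho_0(q)=d\rho(q)$ and $(2q\rho_0(q))'=(d-q)\rho_0(q)$, which gives (a). By the Berry--Esseen theorem, the distribution function of $\chi^2_{d+2}$ is uniformly within $C/\sqrt d$ of that of $N(d+2,2d+4)$, and hence of that of $N(d,2d)$. Under $N(d,2d)$ the most likely interval of length $2L$ is $[d-L,d+L]$, with probability $\erf(L/2\sqrt d)$. This gives (b). Part (c) follows from Stirling's formula.
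\end{proof}

\subsection{Proof of Proposition~\ref{prop:minimax}}\label{app:minimax}

We use the following special case of the Kneser--Fan theorem.

\begin{theorem}[{\citealp[Theorem 4.2]{sion1958}}]\label{thm:sion}
Let $M$ be a compact convex subset of a Euclidean space and $N$ a convex subset of a vector space. If $F:M\times N\to\R$ is concave and upper semicontinuous in its first argument and convex in its second, then $\sup_M\inf_NF=\inf_N\sup_MF$.
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Let $J^*=\sup_\omega J(\omega)\le d$. By \eqref{eq:pyth}, every field has $\sup_ir_i(f)\ge J^*$.

Suppose $\mathcal I$ is finite. Apply Theorem~\ref{thm:sion} to $F(\omega,f)=\sum_i\omega_ir_i(f)$, with $M$ the simplex and $N$ the bounded fields. Bounded fields are dense in $L^2(g_\omega)$, so $\inf_NF(\omega,\cdot)=J(\omega)$. In particular $J$ is upper semicontinuous and attains its maximum. Let $\omega^*$ be any maximizer. The theorem provides bounded fields $f_n$ with $\max_ir_i(f_n)\to J(\omega^*)$. By \eqref{eq:pyth}, $f_n\to f_{\omega^*}$ in $L^2(g_{\omega^*})$. Since $g_{\omega^*}>0$, a subsequence converges almost everywhere. Fatou's lemma then gives $r_i(f_{\omega^*})\le J(\omega^*)$ for all $i$.

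For general $\mathcal I$, fix $i_0$ and let $\mathcal G$ be the set of fields in $L^2(p_{i_0})$ of the form $\nabla V$ with $V\in H^1_{\mathrm{loc}}$. By the Poincar\'e inequality on balls, $\mathcal G$ is a closed subspace. Each set $K_i=\{f\in\mathcal G:r_i(f)\le J^*\}$ is convex, and closed by Fatou's lemma, so it is weakly closed. The set $K_{i_0}$ is also bounded, and so is weakly compact. By the finite case, any finitely many of the $K_i$ have a common point in $K_{i_0}$. Hence $\bigcap_iK_i\neq\emptyset$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pool}}\label{app:pool}

\begin{proof}
Put $L=\log(\kappa m)>0$ and $u_l=\log(g/g_l)$. The functions $u_l$ are smooth and nonnegative, and $\sum_le^{-u_l}=1$. Since $g_l\le g$, the fields $\nabla\log g$, $\nabla\log g_l$ and $\nabla u_l$ all lie in $L^2(g_l)$.

Draw $i\sim\omega$, then $X\sim\mu_i$, and an independent $Z$. Let $l$ be the group containing $i$, and define
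\[
U=u_l(X+\sqrt{t_i}\,Z),\qquad \nabla U=\sqrt{t_i}\,\nabla u_l(X+\sqrt{t_i}\,Z).
\]
Thus $\nabla U$ is the gradient in $Z$, and $B=\E|\nabla U|^2$. Since $\sum_{i\in G_l}\omega_ip_i\le g_l/a$ and $\int g\le b$,
\[
\E e^U\le\sum_l\frac1a\int g_l\,\frac g{g_l}\le\kappa m=e^L .
\]
By Markov's inequality $\P(U-L>x)\le e^{-x}$, and so
\begin{equation}\label{eq:tail}
\E(U-L)_+^2\le2 .
\end{equation}

\paragraph{Step 1: An estimate that localizes to any set of values of $U$.}
Let $\psi:[0,\infty)\to[0,1]$ be Borel, and put $F(u)=\int_u^\infty e^{-v}\psi(v)\,dv$. The chain rule $\nabla F(u_l)=-e^{-u_l}\psi(u_l)\nabla u_l$ holds almost everywhere, because $\nabla u_l=0$ almost everywhere on the preimage of a null set. By \eqref{eq:kernel} and the identity $\nabla g_l=e^{-u_l}\nabla g-g_l\nabla u_l$,
\begin{equation}\label{eq:local}
\E[\psi(U)\,Z\cdot\nabla U]=-\sum_l\int\psi(u_l)\,\nabla g_l\cdot\nabla u_l
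=\E[\psi(U)|\nabla U|^2]+\int\nabla g\cdot\nabla\sum_lF(u_l).
\end{equation}
All of these integrals converge absolutely by the Cauchy--Schwarz inequality. If $\psi\equiv1$, then $\sum_lF(u_l)\equiv1$ and the last term vanishes. In general $0\le\sum_lF(u_l)\le1$, so after integrating by parts the last term is at most $\int|\Delta g|\le\sqrt{2d}$ in absolute value.

Define $\sigma(u)=\E[(Q-d)\mathbf 1\{U>u\}]$. Applying \eqref{eq:ibp} to $\int_0^U\psi$, conditionally on $(i,X)$, gives
\[
\E[\psi(U)\,Z\cdot\nabla U]=\int_0^\infty\psi(u)\sigma(u)\,du .
\]
With $\psi\equiv1$, this and \eqref{eq:local} show that $B=\int_0^\infty\sigma$. For general $\psi$, we use \eqref{eq:local} and the inequality $2Z\cdot v-|v|^2\le Q$ to get
\begin{equation}\label{eq:slice}
\int_0^\infty\psi\sigma\le\E\big[\psi(U)\,(2Z\cdot\nabla U-|\nabla U|^2)\big]+\sqrt{2d}\le\E[Q\,\psi(U)]+\sqrt{2d}.
\end{equation}

\paragraph{Step 2: A pointwise bound on $\sigma$.}
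Let $\tilde\P$ be the probability measure with density $Q/d$ with respect to $\P$. Under $\tilde\P$ the variable $Q$ has density $\rho$. Define $q(u)\in[0,\infty]$ by $\tilde\P(Q>q(u))=\tilde\P(U>u)$, and note that $\rho(0)=\rho(\infty)=0$. We have $\sigma(u)=d\,\tilde\E[(1-d/Q)\mathbf 1\{U>u\}]$. Since $1-d/Q$ increases with $Q$, replacing $\{U>u\}$ by the equally likely event $\{Q>q(u)\}$ can only increase this expectation. By Fact~\ref{fact:chi}(a),
\begin{equation}\label{eq:rearr}
\sigma(u)\le2d\,\rho(q(u)).
\end{equation}

\paragraph{Step 3: Choosing $\psi$.}
The density $\rho$ is continuous, strictly increases from $0$, and then strictly decreases to $0$. So there is a $\nu>0$ for which $I=\{\rho>\nu\}$ is an interval of length $2L$. Set $\psi(u)=1-\nu/\rho(q(u))$ if $u\le L$, $q(u)\in I$, and $u$ is not an atom of $U$. Set $\psi(u)=0$ otherwise. By \eqref{eq:rearr}, $(1-\psi)\sigma\le2d\nu$ at all but countably many points of $[0,L]$.

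The randomized quantile transform of $U$ has law $\rho$ under $\tilde\P$, and it equals $q(U)$ whenever $U$ is not at an atom. Hence
\[
\E[Q\,\psi(U)]=d\,\tilde\E\,\psi(U)\le d\int_I\Big(1-\frac\nu\rho\Big)\rho=d\int_I\rho-2d\nu L .
\]
Finally, \eqref{eq:tail} and the Cauchy--Schwarz inequality give $\int_L^\infty\sigma=\E[(Q-d)(U-L)_+]\le2\sqrt d$. Combining these three bounds with \eqref{eq:slice},
\[
B=\int_0^L(1-\psi)\sigma+\int_0^L\psi\sigma+\int_L^\infty\sigma
\le2d\nu L+\Big(d\int_I\rho-2d\nu L+\sqrt{2d}\Big)+2\sqrt d .
\]
The lemma follows from Fact~\ref{fact:chi}(b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

We first show that each noisy density is dominated by an average of its neighbors. We then compute the regret of the score of such an average.

\begin{fact}\label{fact:dom}
For $t>0$ and $0<\delta\le d^{-1/2}$, we have $\displaystyle t\,p_t\le\frac5\delta\int_{te^{-\delta}}^{te^\delta}p_v\,dv$ pointwise.
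\end{fact}

\begin{proof}
For $0\le\theta\le\delta/2$ we have $\phi_{t/(1+\theta)}\,\phi_{t/(1-\theta)}=(1-\theta^2)^{d/2}\phi_t^2$ and $(1-\theta^2)^d\ge3/4$. By the AM--GM inequality, $\phi_t\le\phi_{t/(1+\theta)}+\phi_{t/(1-\theta)}$. Averaging over $\theta$ gives $\phi_t\le\frac2\delta\int_{-\delta/2}^{\delta/2}\phi_{t/(1+\theta)}\,d\theta$. Now substitute $v=t/(1+\theta)$, which lies in $[te^{-\delta},te^\delta]$ and satisfies $|d\theta/dv|\le9/(4t)$. Convolving with $\mu$ finishes the proof.
\end{proof}

\begin{fact}\label{fact:fisher}
Let $\bar p$ be the average of $p_v$ over a compact interval in $(0,\infty)$, and suppose that $h=p_t/\bar p\le K$. Then
\[
\int|s_t-\nabla\log\bar p|^2p_t=-\int\Delta p_t\,\log h+\int h\,\Delta\bar p,
\qquad t\int|\Delta p_t\,\log h|\le\sqrt{2d\,(2+\log^2K)} .
\]
\end{fact}

\begin{proof}
Since $\E[1/h(Y_t)]=1$, we have $\P(\log h(Y_t)<-x)\le e^{-x}$, and so $\E\log^2h(Y_t)\le2+\log^2K$. The inequality now follows from \eqref{eq:kernel} and Cauchy--Schwarz. For the identity, write
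\[
|\nabla\log h|^2p_t=\nabla p_t\cdot\nabla\log h-\nabla\bar p\cdot\nabla h .
\]
Both terms are integrable, because $p_t\le K\bar p$ puts $\nabla\log\bar p$ in $L^2(p_t)$. The fields $(\log h)\nabla p_t$ and $h\nabla\bar p$ are also integrable, so we may integrate each term by parts.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $\delta=d^{-1/2}$. Cover $[a,b]$ by the cells $I_n=[ae^{n\delta},ae^{(n+1)\delta}]$, $0\le n<\lceil\delta^{-1}\log\kappa\rceil$. Let $W_n=[ae^{(n-1)\delta},ae^{(n+2)\delta}]$ be the enlarged cells. They lie in $W=[a',b']$, where $a'=a/e$ and $b'=e^2b$, and almost every point is in at most three of them.

\paragraph{Step 1: Each cell has a good field.}
Let $\bar p_n$ be the average of $p_v$ over $W_n$, and let $\bar s_n=\nabla\log\bar p_n$. For $t\in I_n$ we have $|W_n|\le8\delta t$, so Fact~\ref{fact:dom} gives $p_t\le40\,\bar p_n$. We also have $t\int|\Delta\bar p_n|\le e^2\sqrt{2d}$. By Fact~\ref{fact:fisher},
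\begin{equation}\label{eq:cell}
r_t(\bar s_n)\le C\sqrt d\qquad\text{for }t\in I_n .
\end{equation}

\paragraph{Step 2: One field is good on average.}
Let $\bar p$ be the average of $p_v$ over $W$. Put $\bar s=\nabla\log\bar p$, $h_t=p_t/\bar p$ and $\varepsilon(t)=\int|s_t-\bar s|^2p_t$. For $t$ in the interior of $W$, apply Fact~\ref{fact:dom} with $\delta_t=\min\{\delta,\log(t/a'),\log(b'/t)\}$. It gives $h_t\le5b'/(a'\delta_t)$, and the logarithm of this bound is integrable over $W$. We may therefore integrate the identity of Fact~\ref{fact:fisher} over $t\in W$ and use Fubini's theorem.

The second term contributes $|W|\int\Delta\bar p=0$, since $\int_Wh_t\,dt=|W|$. For the first term, note that $\Delta p_t\log h_t=2\,\partial_t(p_t\log h_t-p_t)$. Hence
\[
\int_W\varepsilon(t)\,dt=2\,\KL(p_{a'}\|\bar p)-2\,\KL(p_{b'}\|\bar p)\le2\,\KL(p_{a'}\|\bar p),
\]
provided that the right side is finite, which we now check. For $v=a'(1+x)$ with $0\le x\le\delta$, the data processing inequality gives
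\[
\KL(p_{a'}\|p_v)\le\KL(\phi_{a'}\|\phi_v)=\frac d2\Big(\log(1+x)-\frac x{1+x}\Big)\le\frac{dx^2}4\le\frac14 .
\]
The density $\bar p$ is at least $a'\delta/b'$ times the average of these $p_v$. By convexity of $\KL$, we get $\KL(p_{a'}\|\bar p)\le\log(b'/(a'\delta))+1/4$. Therefore
\begin{equation}\label{eq:avg}
\int_W\varepsilon(t)\,dt\le2\log\kappa+\log d+7 .
\end{equation}

\paragraph{Step 3: Few cells need their own field.}
Call the cell $I_n$ \emph{heavy} if $\int_{W_n}\varepsilon>1$. By \eqref{eq:avg}, at most $3(2\log\kappa+\log d+7)$ cells are heavy. Suppose $I_n$ is not heavy and $t\in I_n$. At each point, $\bar s_n$ is the average of $s_v$ over $v\in W_n$ with weights proportional to $p_v$. By Fact~\ref{fact:dom} and Jensen's inequality,
\[
t\int|\bar s-\bar s_n|^2p_t\le5\sqrt d\int_{W_n}\!\int|\bar s-\bar s_n|^2p_v\,dv\le5\sqrt d\int_{W_n}\varepsilon(v)\,dv\le5\sqrt d .
\]
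Together with \eqref{eq:cell}, this gives $r_t(\bar s)\le2r_t(\bar s_n)+10\sqrt d\le C\sqrt d$. The required fields are $\bar s$ and the fields $\bar s_n$ of the heavy cells.
\end{proof}

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:main}}\label{app:lower}

Let $\Pi$ be a Poisson process on $\R^d$ with constant intensity $\lambda$. We use three standard formulas \citep[Chapters 2 and 4]{last2017}. For integrable $w$, the sum $\sum_{x\in\Pi}w(x)$ has mean $\lambda\int w$, and its variance is $\lambda\int w^2$. For measurable $G\ge0$, the Mecke formula states that $\E\sum_{x\in\Pi}G(\Pi,x)=\lambda\int\E\,G(\Pi\cup\{x\},x)\,dx$.

\begin{proof}
By scaling we take $[a,b]=[1,\kappa]$. We will choose $\eta\in(0,1/2]$ and $\ell\in(0,d/20]$ at the end. Set $\lambda=(2\pi)^{-d/2}e^{-(d+\ell)/2}$.

\paragraph{Step 1: Reduction to an infinite cloud.}
For a nonempty point set $S$, let $q_t(y)=\lambda^{-1}\sum_{x\in S}\phi_t(y-x)$ and
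\[
H(S,y)=\frac{\eta\kappa\,q_\kappa(y)}{q_1(y)+\eta\kappa\,q_\kappa(y)}\,\big|\nabla\log q_1(y)-\nabla\log q_\kappa(y)\big|^2 .
\]
If $S$ is finite and $\mu$ is uniform on $S$, then $p_t=\lambda q_t/|S|$. Let $\omega$ put weights $1-\eta$ and $\eta$ on the levels $1$ and $\kappa$. By \eqref{eq:pyth},
\begin{equation}\label{eq:two}
R(\mu)\ge J(\omega)=\int\frac{(1-\eta)p_1\cdot\eta\kappa p_\kappa}{(1-\eta)p_1+\eta\kappa p_\kappa}\,|s_1-s_\kappa|^2\ge(1-\eta)\,\frac1{|S|}\sum_{x\in S}\E H(S,x+Z).
\end{equation}
Let $H^*$ be the supremum of $|S|^{-1}\sum_{x\in S}\E H(S,x+Z)$ over finite nonempty $S$. We claim that
\begin{equation}\label{eq:palm}
H^*\ge\E H(\Pi\cup\{0\},Z).
\end{equation}
Let $K_M=[-M,M]^d$ and $S=\Pi\cap K_M$. Take expectations in $|S|\,H^*\ge\sum_{x\in S}\E_ZH(S,x+Z)$. By the Mecke formula, translation invariance and the substitution $x=M\xi$,
\[
H^*\ge2^{-d}\int_{(-1,1)^d}\E H\big((\Pi\cap(K_M-M\xi))\cup\{0\},\,Z\big)\,d\xi .
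\]
For each $\xi$, the boxes $K_M-M\xi$ increase to $\R^d$ as $M\to\infty$. The series for $q_t(Z)$ and $\nabla q_t(Z)$ over $\Pi\cup\{0\}$ converge absolutely almost surely, and $q_t(Z)>0$. Fatou's lemma now gives \eqref{eq:palm}.

\paragraph{Step 2: The two scores.}
From now on $S=\Pi\cup\{0\}$, and all functions are evaluated at $y=Z$. Separating the point $0$ from the rest,
\[
q_t=\frac{\phi_t(Z)}\lambda+A_t,\qquad\nabla q_t=-\frac Zt\,\frac{\phi_t(Z)}\lambda+D_t,
\]
where $A_t=\lambda^{-1}\sum_{x\in\Pi}\phi_t(Z-x)$ and $D_t=\lambda^{-1}\sum_{x\in\Pi}\nabla\phi_t(Z-x)$. By stationarity, the process $(A_t,D_t)_t$ is independent of $Z$. For $t\ge1$ we have $\E A_t=1$, $\E D_t=0$ and $\E|D_t|\le\sqrt d$. For $t\ge2$, since $\ell\le d/20$,
\begin{equation}\label{eq:var}
\Var A_t=\frac{(4\pi t)^{-d/2}}\lambda=\Big(\frac e{2t}\Big)^{d/2}e^{\ell/2}\le e^{-d/6},\qquad\E|D_t|^2=\frac d{2t}\Var A_t\le d\,e^{-d/6}.
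\end{equation}

Put $\Lambda=\log(\phi_1(Z)/\lambda)=(d+\ell-Q)/2$. We restrict attention to the event $\{|Q-d|\le\ell\}=\{0\le\Lambda\le\ell\}$, on which $\sqrt d/2\le|Z|\le2\sqrt d$. Let $\Gamma=A_1+|D_1|/|Z|$, so that $\E[\Gamma\mid Z]\le3$. At level $1$,
\begin{equation}\label{eq:s1}
q_1\le e^\Lambda+\Gamma,\qquad|\nabla\log q_1+Z|=\frac{|D_1+A_1Z|}{e^\Lambda+A_1}\le e^{-\Lambda}\,\Gamma\,|Z| .
\end{equation}
At level $\kappa\ge2$, the point $0$ contributes
\[
\frac{\phi_\kappa(Z)}\lambda\le\exp\Big(-\frac d2\Big(\log\kappa-1+\frac1\kappa\Big)+\ell\Big)\le e^{-d/25}.
\]
Let $\mathcal E=\{A_\kappa\ge1/2,\ |D_\kappa|\le1/4\}$. For $d\ge d_0$, Chebyshev's inequality and \eqref{eq:var} give $\P(\mathcal E)\ge1-1/d$. On $\mathcal E$ we have $q_\kappa\ge1/2$ and $|\nabla\log q_\kappa|\le1$. Hence, on $\mathcal E\cap\{0\le\Lambda\le\ell\}$,
\begin{equation}\label{eq:H}
H\ge Q\,\frac{\big(1-e^{-\Lambda}\Gamma-2/\sqrt d\big)_+^2}{1+2(e^\Lambda+\Gamma)/(\eta\kappa)} .
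\end{equation}

\paragraph{Step 3: The bound $c\sqrt d$.}
Take $\eta=1/2$ and $\ell=8$, so that $\eta\kappa\ge1$. With probability at least $c/\sqrt d$ we have $|Q-d|\le1$, that is, $\Lambda\in[3.5,4.5]$. Given such a $Z$, the event $\mathcal E\cap\{\Gamma\le6\}$ has probability at least $1/2-1/d$. On that event \eqref{eq:H} gives $H\ge cd$. So $\E H\ge c\sqrt d$, and \eqref{eq:two} and \eqref{eq:palm} give $R_d(\kappa)\ge c\sqrt d$.

\paragraph{Step 4: The sharp bound.}
First suppose $2\le\log\kappa\le d/20$. Take $\eta=1/\log\kappa$ and $\ell=\log(\eta\kappa)=\log\kappa-\log\log\kappa$. For $x,y\ge0$ we have $(1-x)_+^2/(1+y)\ge1-2x-y$. Using this in \eqref{eq:H}, together with $e^{-\ell}\le e^{-\Lambda}$, we get
\[
\E[H\mid Z]\ge Q\,\big(1-12e^{-\Lambda}-2e^{\Lambda-\ell}-5/\sqrt d\big)\qquad\text{on }\{0\le\Lambda\le\ell\}.
\]
By Fact~\ref{fact:chi},
\begin{equation}\label{eq:window}
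\big|\E[Q\,\mathbf 1\{0\le\Lambda\le\ell\}]-\Psi_d(\ell)\big|\le C\sqrt d,\qquad
\E\big[Q\,(e^{-\Lambda}+e^{\Lambda-\ell})\,\mathbf 1\{0\le\Lambda\le\ell\}\big]\le C\sqrt d .
\end{equation}
So $\E H\ge\Psi_d(\ell)-C\sqrt d$. Since $\eta\Psi_d(\ell)\le\sqrt{d/\pi}$, equations \eqref{eq:two} and \eqref{eq:palm} yield
\[
R_d(\kappa)\ge\Psi_d(\ell)-C\sqrt d\ge\Psi_d(\log\kappa)-\sqrt{d/\pi}\,\log\log\kappa-C\sqrt d .
\]
This is the stated bound, because $\log\log(8\kappa)\ge1$.

If $\log\kappa<2$, the stated bound is nonpositive for large enough $C$. If $\log\kappa>d/20$, apply the case just proved to the smaller range $[1,e^{d/20}]$, and use $\Psi_d(d/20)\ge d-C\ge\Psi_d(\log\kappa)-C$. All distributions used in \eqref{eq:two} are finitely supported.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:loguniform}}

\begin{proof}
We keep the notation of Appendix~\ref{app:lower}, with $\ell=\log(\kappa\sqrt d)\le\sqrt d\le d/20$. Let $\bar q=\int_1^\kappa q_t\,dt$ and $H'=|\nabla\log q_1-\nabla\log\bar q|^2$. If $\mu$ is uniform on a finite set $S$, then $r_1(\bar f)=|S|^{-1}\sum_{x\in S}\E H'(S,x+Z)$. The proof of \eqref{eq:palm} applies equally to $H'$, and shows that $\sup_\mu r_1(\bar f)\ge\E H'(\Pi\cup\{0\},Z)$.

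Work on $\{0\le\Lambda\le\ell\}$, where $Q\le d+\sqrt d$. For $t\ge1$ and $x=1-1/t$,
\[
\frac{\phi_t(Z)}{\phi_1(Z)}\le\exp\Big(-\frac d2(\log t-x)+\frac{\sqrt d}2\,x\Big).
\]
On $[1,2]$ use $\log t-x\ge x^2/2$ and $dt\le4\,dx$. On $[2,\infty)$ use $\log t-x\ge\frac14\log t$ and $x\le1$. Together these give $\int_1^\infty\phi_t(Z)\,dt\le C\phi_1(Z)/\sqrt d$. So the point $0$ contributes at most $C|Z|e^\Lambda/\sqrt d$ to $|\nabla\bar q|$.

By \eqref{eq:var} and the inequalities of Minkowski and Chebyshev, with probability at least $1-1/d$ we have both $\int_2^\kappa A_t\,dt\ge\kappa/4$ and $|\int_2^\kappa D_t\,dt|\le\kappa/4$. On this event, which is independent of $Z$,
\[
|\nabla\log\bar q|\le1+\frac4\kappa\int_1^2|D_t|\,dt+C|Z|e^{\Lambda-\ell}.
\]
We always have $H'\ge0$ and $H'\ge Q-2|Z|\,(|\nabla\log q_1+Z|+|\nabla\log\bar q|)$. Using \eqref{eq:s1} and $\E|D_t|\le\sqrt d$, we obtain
\[
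\E[H'\mid Z]\ge Q\,\Big(1-C\Big(e^{-\Lambda}+e^{\Lambda-\ell}+\frac1{\sqrt d}+\frac1\kappa\Big)\Big)\qquad\text{on }\{0\le\Lambda\le\ell\}.
\]
The proposition now follows from \eqref{eq:window}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:param}}\label{app:param}

\begin{proof}
Choose levels $t_1\ne t_2$ whose coefficients $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ differ. The two affine maps $w\mapsto(w+\beta_j)/\alpha_j$ agree at no more than one point. So there is a $v\ge b$ for which the numbers $k_j=(1/v+\beta_j)/\alpha_j$ are distinct. Let
\[
\mu=\tfrac12N(0,(v-t_1)I)+\tfrac12N(0,(v-t_2)I).
\]
Then $p_{t_j}=\frac12\phi_v+\frac12\phi_{v_j}$, where $v_1=v+t_1-t_2$ and $v_2=v+t_2-t_1$. Write $\|\cdot\|$ for the norm of $L^2(\phi_v)$, and $y$ for the identity field. We have
\[
s_{t_j}+\frac yv=\frac{\phi_{v_j}}{\phi_v+\phi_{v_j}}\Big(\frac1v-\frac1{v_j}\Big)y,
\qquad\text{so}\qquad
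\Big\|s_{t_j}+\frac yv\Big\|^2\le\Big(\frac1v-\frac1{v_j}\Big)^2\int|y|^2\sqrt{\phi_v\phi_{v_j}} .
\]
The last integral is $O(d)\cdot(2\sqrt{vv_j}/(v+v_j))^{d/2}$, which tends to $0$ because $v_j\ne v$.

Now let $f$ be any field, and let $r$ be the larger of the regrets of $\alpha_jf+\beta_jy$ at $t_j$, for $j=1,2$. Since $p_{t_j}\ge\phi_v/2$,
\[
|\alpha_j|\,\|f+k_jy\|\le\|\alpha_jf+\beta_jy-s_{t_j}\|+\Big\|s_{t_j}+\frac yv\Big\|\le\sqrt{2r/t_j}+o(1).
\]
The triangle inequality gives $|k_1-k_2|\sqrt{vd}\le\|f+k_1y\|+\|f+k_2y\|$. Hence $r\ge(\gamma-o(1))d$, uniformly in $f$, with
\[
\gamma=\frac{v\,(k_1-k_2)^2}{2}\Big(\frac1{|\alpha_1|\sqrt{t_1}}+\frac1{|\alpha_2|\sqrt{t_2}}\Big)^{-2}.
\]
The two stated values of $\gamma$ follow by taking $t_1=a$ and $t_2=v=b$.
\end{proof}

\end{document}
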